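# Query-dependent ranking and its minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query-dependent ranking learns a ranking rule for each query, including novel ones, by borrowing documents from nearby queries. For $n$ training queries with $p$ features, Dai and Wang (2019) bounded the excess mis-ranking error, uniformly over queries, by $O_p(n^{-2/(3p+9)})$. We show that the minimax rate in their model, with $N$ documents per query, is $(\log n/(nN))^{2/(p+4)}+(\log n/n)^{2/p}$. We then treat a larger model, with smoothness $\beta\in(0,2]$, two low-noise exponents, and no kernel assumption on the ideal rule. One estimator adapts to these parameters separately at every query, and the exponent of the first term rises to as much as $\beta/(p+\beta)$. Lower bounds match up to constants, except at one noise level where a logarithmic gap remains. The estimator compares documents across queries. For a range of noise levels and bounded $N$, every method that uses only within-query comparisons is slower by a power of $n$.

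**MSC 2020 subject classifications:** Primary 62F07, 62G20; secondary 62C20, 62H30.

**Keywords and phrases:** Adaptation, local smoothing, low noise, minimax rate, ranking, U-statistic.

## 1. Introduction

Ranking documents by their relevance to a query is a basic task in information retrieval. The features that signal relevance change from one query to another, and many queries have never been seen in training. Query-dependent ranking deals with both difficulties by fitting a rule for the target query from the documents of similar queries [10, 8].

Existing theory falls roughly into three groups. The first treats a single population of documents. Clémençon, Lugosi and Vayatis [7] obtain fast rates there under a low-noise condition specific to ranking, and Lei and Shi [14] study Gaussian kernel methods. The second bounds a risk averaged over queries [13, 6], which gives no guarantee at a particular query. The third conditions on the query. It includes the consistency theory of conditional U-statistics [17, 9] and the work closest to ours, by Dai and Wang [8]. Their main theorem gives a locally weighted ranking SVM the uniform rate $n^{-2/(3p+9)}$. This rate does not improve with $N$ and comes without a lower bound. We know of no later improvement.

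Several neighboring results are relevant. Rates with one term for the total sample size and another for the number of design points occur in functional data analysis [4]. They also occur in recent work of Chen and Mukherjee [5] on the coefficients of a generalized linear model at one target domain. Smoothness of conditional laws in total variation is studied in [15]. Patschkowski and Rohde [16] show that a density can be estimated faster where it is small, an idea that we apply to conditional probabilities.

This paper makes three contributions. First, it finds the minimax rate in the model of [8], and shows that their convex program attains it with suitable weights. Second, and mainly, it gives an adaptive oracle inequality with faster rates under low noise, together with matching lower bounds. Third, it shows that within-query comparisons cannot always attain these rates. For twice differentiable models, the uniform rates compare as follows.

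| Setting | Excess mis-ranking error |
|---|---|
| Theorem 1 of [8] | $n^{-2/(3p+9)}$ |
| Same model, optimal rate | $(\log n/(nN))^{2/(p+4)}+(\log n/n)^{2/p}$ |
| Noise condition of [7] with exponent above $2/(p+2)$, optimal rate | $(\log n/(nN))^{2/(p+2)}+(\log n/n)^{2/p}$ |

Section 2 defines the risk, and Section 3 constructs the estimators. The upper and lower bounds are in Section 4, followed by examples in Section 5 and a summary in Section 6. The proofs are collected in the Appendix.

## 2. Ranking metrics

The training queries $Q_1,\dots,Q_n\in\mathbb R^p$, $n\ge3$, are independent with density $\phi_Q$. Given the queries, the observations $Z_{ij}=(D_{ij},Y_{ij})$, $i\le n$, $j\le N$, are independent, and $Z_{ij}$ has law $P_{Q_i}$. Here $D_{ij}\in\mathbb R^b$ is a document and $Y_{ij}\in\mathbb R$ is its relevance score. For a signed measure $\xi$, write $\xi\psi=\int\psi\,d\xi$ and $\|\xi\|=\sup_{|\psi|\le1}|\xi\psi|$. We set $\operatorname{sign}(0)=0$.

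A rule is a measurable map $f:\mathbb R^b\times\mathbb R^b\to\{-1,1\}$. A real-valued function acts as the rule that equals $1$ where the function is nonnegative. With $Z,Z'$ drawn independently from $P_q$, the mis-ranking error and its excess are
$$
\mathrm{MRE}_q(f)=\mathbb P\big((Y-Y')f(D,D')\le0\big),\qquad
\mathcal E_q(f)=\mathrm{MRE}_q(f)-\inf_{f'}\mathrm{MRE}_q(f'),
$$
where the infimum is over all rules. A rule is ideal at $q$ if $\mathcal E_q(f)=0$. Define the antisymmetric functions
$$
\mu_q(d,d')=\mathbb E\big(\operatorname{sign}(Y-Y')\mid D=d,D'=d'\big),\qquad
f^\circ(d,d')=\tfrac12\big(f(d,d')-f(d',d)\big).
$$

**Lemma 1.** *For any rules $f,f'$,*
$$
\mathcal E_q(f)=\tfrac12\mathbb E(|\mu_q|-\mu_qf)=\tfrac12\mathbb E(|\mu_q|-\mu_qf^\circ),\qquad
\mathcal E_q(f)-\mathcal E_q(f')=(P_q\otimes P_q)g_{f,f'},
$$
*where $g_{f,f'}(z,z')=\frac12\operatorname{sign}(y-y')\,(f'^{\circ}-f^\circ)(d,d')$ is symmetric and bounded by $1$ in absolute value.*

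Comparing two rules therefore amounts to estimating a quadratic functional of $P_q$.

## 3. Query-dependent ranking

### 3.1. Balanced weights

Take three disjoint folds $I_1,I_2,I_3$ of $\lfloor n/3\rfloor$ queries each. For a target $q$, let $\bar q$ be the nearest point of the lattice $n^{-2}\mathbb Z^p$. Ties are always broken in a fixed measurable way. For a fold $v$ and an integer $k\ge1$, let $w^{v,k}$ solve the linear program
$$
\min_w\sum_{i\in I_v}w_i\|Q_i-\bar q\|^2
\quad\text{subject to}\quad
0\le w_i\le\frac1k,\quad\sum_{i\in I_v}w_i=1,\quad\sum_{i\in I_v}w_iQ_i=\bar q. \tag{3.1}
$$
Thus $k$ plays the role of a neighborhood size. Nonnegative weights that cancel the linear bias are a known device; see [12].

Let $k_{\max}$ be the largest $k$ for which all three programs are feasible. If there is none, the estimators below return an arbitrary rule. For $k\le k_{\max}$, put
$$
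\hat P_{v,k}=\sum_{i\in I_v}\frac{w^{v,k}_i}{N}\sum_{j=1}^N\delta_{Z_{ij}},\qquad
\bar P_{v,k}=\sum_{i\in I_v}w_i^{v,k}P_{Q_i}.
$$

For $N\ge2$, these weights can be used in the formulation of [8]. Given a reproducing kernel Hilbert space $\mathcal H_K$ on document pairs, let $\check f_q$ solve
$$
\min_{f\in\mathcal H_K}\ \sum_{i\in I_1}\frac{w_i^{1,k}}{N(N-1)}\sum_{j\ne l}\big(1-\operatorname{sign}(Y_{ij}-Y_{il})f(D_{ij},D_{il})\big)_++\lambda\|f\|_{\mathcal H_K}^2. \tag{3.2}
$$

### 3.2. An adaptive ranking formulation

A good rule may mis-rank a few documents against many others, and many documents against a few others. These two kinds of error call for different neighborhood sizes. We therefore choose a size separately for each level set of a document's contribution to the risk difference.

The choice uses a version of the Goldenshluger–Lepski rule [11]. Given numbers $(x_k)_{k\le k_{\max}}$ and positive nonincreasing widths $(\omega_k)$, define
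$$
\operatorname{Sel}(x_k;\omega_k)=x_{\hat k},\qquad
\hat k\in\operatorname*{argmin}_k\Big\{\omega_k+\max_{j\le k}\big(|x_k-x_j|-2\omega_j\big)_+\Big\}. \tag{3.3}
$$
Fix a finite class $\mathcal F$ of rules and $\delta\in(0,1)$, and set
$$
\ell=\log\big(36n^{2p+5}|\mathcal F|^2/\delta\big),\qquad \sigma_k^2=\frac{2\ell}{kN}.
$$
The third fold estimates the probability of a set $A$, and the mean of a function $\psi$ with $|\psi|\le1$, by
$$
\tilde P(A)=\Big[\operatorname{Sel}\big(\hat P_{3,k}(A)^{1/2};2\sigma_k\big)\Big]^2,\qquad
T\psi=\frac1{n^2}\sum_{j=1}^{n^2}\Big\{\tilde P\big(\psi\ge\tfrac j{n^2}\big)-\tilde P\big(\psi\le-\tfrac j{n^2}\big)\Big\}. \tag{3.4}
$$
For $f,f'\in\mathcal F$ and $g=g_{f,f'}$, define
$$
\psi_k(z)=\tfrac12(\hat P_{1,k}+\hat P_{2,k})\,g(z,\cdot),\qquad
\hat\theta_k=2T\psi_k-(\hat P_{1,k}\otimes\hat P_{2,k})g. \tag{3.5}
$$
This is a one-step bias correction of the kind used for quadratic functionals in [2]. Finally, we combine the comparisons by a min–max rule, in the spirit of [1]:
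$$
\hat\theta(f,f')=\operatorname{Sel}(\hat\theta_k;4\sigma_k^2),\qquad
\hat f_q\in\operatorname*{argmin}_{f\in\mathcal F}\max_{f'\in\mathcal F}\hat\theta(f,f'). \tag{3.6}
$$

The only inputs besides the data are $\mathcal F$ and $\delta$. For each target, the computation needs at most $n$ linear programs and a number of further operations polynomial in $n$, $N$ and $|\mathcal F|$.

## 4. Asymptotic ranking theory

The following assumptions are made at a single query $q$.

**Assumption A.** The density satisfies $\phi_Q\ge\eta$ on $q+[-h_0,h_0]^p$.

The constants $\eta,h_0>0$ are fixed, and $\mathcal Q$ denotes the set of queries satisfying Assumption A.

**Assumption B.** For some $\beta\in(0,2]$ and $L>0$, there are signed measures $\dot P_1,\dots,\dot P_p$ of norm at most $L$ such that
$$
\Big\|P_{q+u}-P_q-\sum_{j=1}^pu^{(j)}\dot P_j\Big\|\le L\|u\|^\beta\qquad\text{for all }u\in\mathbb R^p.
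$$

**Assumption C.** For some $0\le a\le\alpha<\infty$ and $\Gamma\ge1$, independent documents $D,D'$ drawn at $q$ satisfy
$$
\mathbb P\big(D\ne D',\,|\mu_q(D,D')|\le t\big)\le\Gamma t^\alpha,\qquad
\mathbb P\big(D'\ne d,\,|\mu_q(d,D')|\le t\big)\le\Gamma t^a
$$
for almost every $d$ and all $t\in(0,1]$.

The first inequality in Assumption C is Tsybakov's condition [18] for pairs. The second limits the near-ties of each document and is a tail form of the noise condition in [7, Section 5]. It implies the first with $\alpha=a$. Assumption C is void when $a=\alpha=0$.

Write
$$
\nu=\frac{\beta}{p+\beta},\qquad
\kappa=\frac{\nu(1+\alpha)}{1+\alpha+(\nu-a)_+},\qquad
\tau=\frac{\ell}{nN},\qquad
H=\Big(\frac{\log(n/\delta)}{n}\Big)^{\beta/p}. \tag{4.1}
$$

**Lemma 2.** *There is $c_0=c_0(p,\eta,h_0)\in(0,1)$ with the following property. Suppose $\log(n/\delta)\le c_0n$, and let $k_0=\lceil c_0n\rceil$. Then $\{\bar q:q\in\mathcal Q\}$ has at most $n^{2p+1}$ points. With probability at least $1-\delta/2$, the program (3.1) is feasible for all $q\in\mathcal Q$, all $v$ and all $k\le k_0$, and whenever Assumption B holds at $q$,*
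$$
\max\Big\{\|\bar P_{v,k}-P_q\|,\ \sum_iw_i^{v,k}\|Q_i-q\|^\beta\Big\}\le\gamma_k:=C\big\{(k/n)^{\beta/p}+H\big\},
$$
*where $C$ depends only on $p,\eta,h_0,\beta,L$.*

Lemma 2 controls the bias conditionally on the training queries. The remaining error comes from the documents and decreases with $N$. The main result follows.

**Theorem 1.** *For every $N\ge1$, the following holds with probability at least $1-\delta$. Simultaneously for all $q\in\mathcal Q$, and all $(\beta,L,a,\alpha,\Gamma)$ for which Assumptions B and C hold at $q$, the estimator (3.6) satisfies*
$$
\mathcal E_q(\hat f_q)\le2\min_{f\in\mathcal F}\mathcal E_q(f)+C\,(\tau^\kappa+H) \tag{4.2}
$$
*if $a\ne\nu$. If $a=\nu$, the same holds with $\tau^\kappa$ multiplied by $\log(e+1/\tau)$. The constant $C$ depends only on $p,\eta,h_0,\beta,L,a,\alpha,\Gamma$.*

Suppose that $\mathcal F$ has size polynomial in $n$ and contains an ideal rule. With $\delta=1/n$ and $a\ne\nu$, the bound is of order
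$$
\Big(\frac{\log n}{nN}\Big)^{\kappa}+\Big(\frac{\log n}{n}\Big)^{\beta/p}. \tag{4.3}
$$
Without a noise condition, $\kappa=\beta/(p+2\beta)$. Once $a>\nu$, the exponent is $\beta/(p+\beta)$, and lower noise brings no further gain. Additional documents help until $N$ is of order $(n/\log n)^{\beta/(p\kappa)-1}$. Each query receives the rate given by its own smoothness and noise. Since $N=1$ is allowed, arbitrary dependence among the training documents of a query can be handled by keeping one of them.

The next theorem shows that (4.3) cannot be improved. Let $b\ge2$, and let $f_+,f_-$ be the two rules that order documents by the scores $d^{(1)}\pm d^{(2)}$. Fix $(\beta,L,a,\alpha,\Gamma)$. Let $\mathcal P$ consist of the families $(P_q)$ such that, at every $q$, Assumption B holds and one of $f_\pm$ is ideal. For such a family, let $\mathcal Q_C$ be the set of $q\in\mathcal Q$ at which Assumption C holds. Call an estimator *within-query* if it uses the scores only through the signs $\operatorname{sign}(Y_{ij}-Y_{il})$.

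**Theorem 2.** *Let $\phi_Q$ be any bounded density for which $\mathcal Q$ contains a cube. There are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $N\ge1$.*

*(i) With $r$ equal to (4.3), and the infimum taken over all estimators,*
$$
\inf_{\hat f}\sup_{\mathcal P}\ \mathbb P\Big(\sup_{q\in\mathcal Q_C}\mathcal E_q(\hat f_q)\ge cr\Big)\ge\frac14 .
$$

*(ii) For the infimum over within-query estimators, the same inequality also holds with*
$$
r=\Big(\frac{\log n}{nN^2}\Big)^{\kappa'},\qquad
\kappa'=\frac{\nu(1+\alpha)}{1+\alpha+\nu-a(1-\nu)}.
$$

Comparing denominators shows that $\kappa'<\kappa$ exactly when $0<a<\beta/p$. In this range, with $N$ bounded, every within-query method loses a power of $n$ against (3.6). This includes the formulation of [8] with any surrogate loss, kernel and smoothing weights. For example, $p=1$, $\beta=2$ and $a=\alpha=1$ give $\kappa=2/3$ and $\kappa'=4/7$. Comparisons across queries are informative because Assumption B, like its counterpart in [8], puts the scores of nearby queries on a common scale.

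We now return to the model of [8]. Its query density is Lipschitz, so its target set $\{\phi_Q\ge2\eta\}$ lies in $\mathcal Q$ for small $h_0$. Its smoothness condition, as used in the proofs there, bounds the $L^1$ norms of the first and second $q$-derivatives of the conditional density. By Taylor's formula, this gives Assumption B with $\beta=2$. The condition that the ideal ranking function lies in $\mathcal H_K$ enters those proofs in the following form, with $R$ independent of $q$.

**Assumption D.** The kernel satisfies $K(x,x)\le1$. The hinge risk $l_q(f)=\mathbb E(1-\operatorname{sign}(Y-Y')f(D,D'))_+$ is minimized, over all measurable functions, by some $f_q^*\in\mathcal H_K$ of norm at most $R$.

**Theorem 3.** *Fix $\beta,L,R$, let $N\ge2$, and compute (3.2) with*
$$
k=\Big\lceil n\Big(\frac{\log n}{nN}\Big)^{\frac p{p+2\beta}}\Big\rceil,\qquad
\lambda=r:=\Big(\frac{\log n}{nN}\Big)^{\frac\beta{p+2\beta}}+\Big(\frac{\log n}n\Big)^{\frac\beta p}.
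$$
*For all large $n$, with probability at least $1-1/n$, we have $\mathcal E_q(\check f_q)\le Cr$ at every $q\in\mathcal Q$ satisfying Assumptions B and D. For a Gaussian kernel and sufficiently large fixed $R$, Theorem 2(i) with $a=\alpha=0$ remains true when Assumption D is imposed at every query.*

Taking $\beta=2$ replaces $n^{-2/(3p+9)}$ by the minimax rate of the same model. With the $p=6$ query features used in [8] and fixed $N$, the exponent rises from $2/27$ to $1/5$. Theorem 1 raises it to $1/4$ under low noise.

## 5. Examples

**Example 1 (the model of [8]).** Let the documents lie in $[0,1]^b$, and let Assumption D hold with a Gaussian kernel. Pointwise minimization of the hinge risk gives $f_q^*\operatorname{sign}(\mu_q)\ge1$ almost surely on $\{\mu_q\ne0\}$. By the reproducing property, $f_q^*$ is Lipschitz with constant $O(R)$. On a fine enough grid of $[0,1]^{2b}$, the signs of $f_q^*$ at the cell centers therefore define an ideal rule.

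Take a regular grid with $\lfloor(\log n)^{1/(2b)}\rfloor^{2b}$ cells, and let $\mathcal F$ contain all rules that are constant on its cells. Then $|\mathcal F|\le n$, and the minimum in (4.2) vanishes for large $n$. Theorem 1 thus covers this model without knowledge of $R$ or the kernel scale.

**Example 2 (linear scores).** Let $Y=D^T\vartheta(q)+\varepsilon$, where $D\sim N(0,I_b)$ and $\varepsilon\sim N(0,1)$ are independent. Suppose $\vartheta$ has bounded first and second derivatives and $\|\vartheta\|$ is bounded away from zero. Assumption D fails for a Gaussian kernel, because a hinge minimizer must jump across $(d-d')^T\vartheta(q)=0$.

Assumption B holds with $\beta=2$. We have $\mu_q=2\Phi((d-d')^T\vartheta(q)/\sqrt2)-1$, with $\Phi$ the standard normal distribution function, so Assumption C holds with $a=\alpha=1$. Let $\mathcal F$ consist of the linear scoring rules with directions in a minimal $n^{-2}$-net of the sphere. Two such rules disagree with probability proportional to their angle, so the minimum in (4.2) is $O(n^{-2})$. Theorem 1 gives the uniform bound
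$$
C\big\{(b\log n/(nN))^{2/(p+2)}+(\log n/n)^{2/p}\big\}.
$$

## 6. Summary

For smoothness up to two and candidate classes of polynomial size, (4.3) is the minimax rate of query-dependent ranking, apart from a logarithmic gap at $a=\nu$. It is attained without knowing the smoothness or the noise, and attaining it can require comparisons across queries.

Both bounds treat low noise as a property of the target query. We do not claim optimality for the smaller model in which a nontrivial noise condition holds at every query. The constants depend on $p$. The adaptive estimator enumerates $\mathcal F$, and we leave open whether a single convex program can attain its low-noise rates.

## Appendix: technical proofs

The constant $C$ may change from line to line. The inequalities of Hoeffding, Bernstein, Chernoff and McDiarmid, and the symmetrization and contraction principles, are used in their standard forms [3]. Put
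$$
s=\frac{\beta}{p+2\beta}=\frac{\nu}{1+\nu},\qquad\text{so that}\qquad(1-2s)\frac\beta p=s\quad\text{and}\quad2s\ge\nu\ge\kappa .
$$
The weighted arithmetic–geometric mean inequality gives
$$
(\tau y)^s=(xy)^s\{(\tau/x)^\nu\}^{1-s}\le xy+(\tau/x)^\nu\qquad(x>0,\ y\ge0). \tag{A.1}
$$
We also use $n^{-2}\le n^{-\beta/p}\le H$.

**Proof of Lemma 1.** With $S=\operatorname{sign}(Y-Y')$, the error indicator equals $I(S=0)+(|S|-Sf)/2$. Hence $\mathrm{MRE}_q(f)$ is a constant minus $\frac12\mathbb E\mu_qf$, and the largest value of $\mathbb E\mu_qf$ is $\mathbb E|\mu_q|$. Exchanging $D$ and $D'$ gives $\mathbb E\mu_qf=\mathbb E\mu_qf^\circ$. Both identities follow. The function $g_{f,f'}$ is a product of two antisymmetric functions bounded by $1$. □

**Proof of Lemma 2.** Let $\ell_0=\log(n/\delta)\ge1$. The hypothesis forces $n\ge1/c_0$, so for small $c_0$ we have $n\ge\max(12,1/\eta,2/h_0)$. Each lattice cell meeting $\mathcal Q$ has probability at least $\eta n^{-2p}$. There are thus at most $n^{2p}/\eta\le n^{2p+1}$ such cells.

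Let $C_1=8(3p+4)$ and $r_k^p=4C_1(k+\ell_0)/(\eta n)$. For $k\le k_0$ we have $k+\ell_0\le3c_0n$, so $r_k\le h_0/2$ if $c_0$ is small. Consider the $2^p$ open cubes of side $r_k$ with vertex $\bar q$, one in each orthant. The number of queries of a given fold in one cube is binomial with mean at least $C_1(k+\ell_0)$. By Chernoff's inequality, it is below $k$ with probability at most $e^{-C_1\ell_0/8}\le\delta n^{-3p-4}$. There are at most $3\cdot2^pn^{2p+2}\le n^{3p+3}$ choices of fold, orthant, $k$ and $\bar q$. So, with probability at least $1-\delta/2$, every such cube contains at least $k$ queries of each fold.

Fix a fold and take the centroid of its queries in each cube. The convex hull of these $2^p$ centroids contains $\bar q$, since no open halfspace with $\bar q$ on its boundary meets every open orthant. Write $\bar q$ as a convex combination of the centroids, and divide each coefficient equally among the queries of its cube. These weights are feasible in (3.1), with objective at most $pr_k^2$. The optimal weights therefore satisfy
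$$
\sum_iw_i\|Q_i-q\|^2=\sum_iw_i\|Q_i-\bar q\|^2+\|\bar q-q\|^2\le C\{(k+\ell_0)/n\}^{2/p}.
$$
Since $\beta\le2$, Jensen's inequality gives the stated bound on $\sum_iw_i\|Q_i-q\|^\beta$. Assumption B and the constraint $\sum_iw_iQ_i=\bar q$ give
$$
\|\bar P_{v,k}-P_q\|\le pLn^{-2}+L\sum_iw_i\|Q_i-q\|^\beta,
$$
which completes the proof. □

Two further lemmas are needed for Theorem 1.

**Lemma 3.** *If $\Delta\ge0$ and $|x_j-\theta|\le\omega_j+\Delta$ for all $j\le k$, then the output of (3.3) satisfies $|x_{\hat k}-\theta|\le4\omega_k+3\Delta$.*

**Proof.** For $j\le k$ we have $|x_k-x_j|\le2\omega_j+2\Delta$. So the criterion in (3.3) is at most $\omega_k+2\Delta$ at $k$, and hence also at $\hat k$. If $\hat k\ge k$, this gives $|x_{\hat k}-x_k|\le3\omega_k+2\Delta$, and the claim follows. If $\hat k<k$, it gives $\omega_{\hat k}\le\omega_k+2\Delta$, so $|x_{\hat k}-\theta|\le\omega_k+3\Delta$. □

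For a fixed query, drop the subscript $q$ and define
$$
u_f(d)=\mathbb P\big(f^\circ(d,D')\ne\operatorname{sign}\mu(d,D')\big),\qquad
\Lambda_f=\int_0^1P\big(u_f(D)>t\big)^s\,dt .
$$

**Lemma 4.** *Suppose Assumption C holds and $\tau\le1$. For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon,\nu,a,\alpha,\Gamma$, such that every rule satisfies*
$$
\tau^s\Lambda_f\le\epsilon\,\mathcal E(f)+C_\epsilon\tau^\kappa .
$$
*If $a=\nu$, the last term is multiplied by $\log(e+1/\tau)$.*

**Proof.** Let $e_f(d)=\mathbb E(|\mu|-\mu f^\circ\mid D=d)$, whose mean is $2\mathcal E(f)$. The integrand is nonnegative. Where $f^\circ\ne\operatorname{sign}\mu$, it is at least $|\mu|$ and the two documents differ. Splitting according to whether $|\mu|\le x$ gives, for $x\in(0,1]$ and almost every $d$,
$$
\mathbb Eu_f\le\Gamma x^\alpha+2\mathcal E(f)/x,\qquad u_f(d)\le\Gamma x^a+e_f(d)/x. \tag{A.2}
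$$
If $a>0$ and $u_f(d)>0$, take $x=(u_f(d)/(2\Gamma))^{1/a}$ in the second inequality. This yields $u_f^{1+1/a}\le Ce_f$, so $\mathbb Eu_f^{1+1/a}\le C\mathcal E(f)$.

Now fix $x=\tau^{\kappa/(1+\alpha)}$. Let $m(t)=\max(x,t^{1/a})$ if $a>0$, and $m(t)=x$ if $a=0$. The preceding bounds give
$$
\int_0^1m(t)P(u_f>t)\,dt\le\Gamma x^{1+\alpha}+C\mathcal E(f).
$$
Direct integration gives $\int_0^1m(t)^{-\nu}dt\le Cx^{-(\nu-a)_+}$ for $a\ne\nu$. For $a=\nu$, this integral equals $1+a\log(1/x)$. Apply (A.1) at each $t$ with multiplier $\epsilon'm(t)$, and integrate:
$$
\tau^s\Lambda_f\le\epsilon'\big\{\Gamma x^{1+\alpha}+C\mathcal E(f)\big\}+(\tau/\epsilon')^\nu\int_0^1m(t)^{-\nu}dt .
$$
By (4.1), $x^{1+\alpha}=\tau^\nu x^{-(\nu-a)_+}=\tau^\kappa$. Taking $\epsilon'=\epsilon/C$ proves the lemma. □

**Proof of Theorem 1.** We may assume $\tau\le1$ and $\log(n/\delta)\le c_0n$, since otherwise (4.2) is trivial for large $C$. Condition on training queries satisfying Lemma 2.

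*Step 1: concentration.* Fix a lattice point $\bar q$ from Lemma 2, a pair $f,f'\in\mathcal F$, and $k\le k_0$. Write $g=g_{f,f'}$, and for $v=1,2$ put
$$
\xi_v=\hat P_{v,k}-\bar P_{v,k},\qquad\chi_v(z)=\xi_vg(z,\cdot),\qquad B_v=\{z:|\chi_v(z)|>\sigma_k\}.
$$
Note that $|\chi_v|\le2$. Consider the inequalities
$$
(\hat P_{3-v,k}+\bar P_{3-v,k}+\bar P_{3-v,1})(B_v)\le n^{-2},\qquad v=1,2, \tag{A.3}
$$
$$
\big|\xi_2(\chi_1I_{B_1^c})\big|\le\sigma_k^2, \tag{A.4}
$$
$$
\big|\hat P_{3,j}(A)^{1/2}-\bar P_{3,j}(A)^{1/2}\big|\le2\sigma_j. \tag{A.5}
$$
In (A.5), $j\le k_0$, and $A$ ranges over the $2n^2$ level sets of $\psi_k$ that appear in (3.4).

The masses $w_i^{v,k}/N$ of the observations sum to one and are at most $1/(kN)$. Hoeffding's inequality therefore gives $\mathbb P(z\in B_v)\le2e^{-\ell}$ for each fixed $z$. The measure in (A.3) has mass $3$ and is independent of $B_v$. By Fubini's theorem and Markov's inequality, (A.3) fails for some $v$ with probability at most $12n^2e^{-\ell}$.

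Given the first fold, the function in (A.4) is fixed and bounded by $\sigma_k$. By Hoeffding's inequality, (A.4) fails with probability at most $2e^{-\ell}$.

Given the first two folds, the sets $A$ are fixed. With $m=\bar P_{3,j}(A)$, Bernstein's inequality gives $|\hat P_{3,j}(A)-m|\le\sigma_j\sqrt m+\sigma_j^2$ outside an event of probability $2e^{-\ell}$. This implies (A.5) by the inequality
$$
|\sqrt x-\sqrt m|\le\min\big\{|x-m|^{1/2},\ |x-m|/\sqrt m\big\}, \tag{A.6}
$$
using the first bound when $\sqrt m\le\sigma_j$ and the second otherwise.

The total failure probability for one $(\bar q,f,f',k)$ is at most $18n^3e^{-\ell}$. There are at most $n^{2p+2}|\mathcal F|^2$ choices, so (A.3)–(A.5) hold for all of them with probability at least $1-\delta/2$. This event does not involve the parameters of Assumptions B and C.

The rest of the argument is deterministic. Fix $q\in\mathcal Q$ and parameters valid at $q$, and write $P=P_q$ and $\rho=\tau^\nu+H$. From (A.3) and Lemma 2,
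$$
P(B_v)\le n^{-2}+\gamma_1\le CH. \tag{A.7}
$$

*Step 2: estimation of probabilities.* We claim that every set $A$ in (A.5) satisfies
$$
|\tilde P(A)-P(A)|\le C\big\{(\tau P(A))^s+\rho\big\}. \tag{A.8}
$$
Let $j\le k_0$. By Lemma 2 and (A.6), for all $i\le j$,
$$
\big|\bar P_{3,i}(A)^{1/2}-P(A)^{1/2}\big|\le\Delta_j:=\min\big\{\gamma_j^{1/2},\ \gamma_jP(A)^{-1/2}\big\}.
$$
Lemma 3 and (A.5) give $|\tilde P(A)^{1/2}-P(A)^{1/2}|\le8\sigma_j+3\Delta_j$. Hence
$$
|\tilde P(A)-P(A)|\le C\big\{\sigma_jP(A)^{1/2}+\sigma_j^2+\gamma_j\big\}.
$$
Take $m=\max(P(A),\tau^\nu)$ and $j=\lceil c_0n(\tau m)^{1-2s}\rceil\le k_0$. Then
$$
\gamma_j\le C\{(\tau m)^s+H\},\qquad\sigma_j^2\le C(\tau m)^{2s}/m .
$$
Since $m\ge\tau^\nu$, we have $(\tau m)^s\le m$. So the error is at most $C\{(\tau m)^s+H\}$. Finally, $(\tau m)^s\le(\tau P(A))^s+\tau^\nu$, which proves (A.8).

*Step 3: estimation of risk differences.* Let $\theta=(P\otimes P)g=\mathcal E(f)-\mathcal E(f')$, and let $\zeta_k=\sigma_k+\gamma_k$ for $k\le k_0$. The symmetry of $g$ gives the identity
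$$
\hat\theta_k-\theta=2(T\psi_k-P\psi_k)-\big((\hat P_{1,k}-P)\otimes(\hat P_{2,k}-P)\big)g. \tag{A.9}
$$
The product term equals
$$
\xi_2\chi_1+(\bar P_{2,k}-P)\chi_1+(\bar P_{1,k}-P)\chi_2+\big((\bar P_{1,k}-P)\otimes(\bar P_{2,k}-P)\big)g .
$$
Split each $\chi_v$ over $B_v$ and its complement. By (A.3), (A.4), (A.7) and Lemma 2, the absolute value of this sum is at most
$$
\sigma_k^2+2\sigma_k\gamma_k+\gamma_k^2+CH=\zeta_k^2+CH. \tag{A.10}
$$

For the first term of (A.9), note that (3.4) with $P$ in place of $\tilde P$ reproduces $P\psi_k$ within $n^{-2}$. Summing (A.8) over the level sets therefore gives
$$
|T\psi_k-P\psi_k|\le C\rho+C\tau^s\int_0^1P(|\psi_k|>t)^s\,dt. \tag{A.11}
$$
If $g(z,z')\ne0$, then $f^\circ$ or $f'^\circ$ differs from $\operatorname{sign}\mu$ at $(d,d')$. Thus $|Pg(z,\cdot)|\le u_f(d)+u_{f'}(d)$. Outside $B_1\cup B_2$ we also have $|\psi_k(z)-Pg(z,\cdot)|\le\zeta_k$. It follows that, for $t>0$,
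$$
P(|\psi_k|>\zeta_k+t)\le P(u_f>t/2)+P(u_{f'}>t/2)+CH .
$$
Since $x\mapsto x^s$ is subadditive, the integral in (A.11) is at most $\zeta_k+2\Lambda_f+2\Lambda_{f'}+CH^s$.

Now $(\tau H)^s\le\rho$ by (A.1). Also $C\tau^s\zeta_k\le\zeta_k^2+C^2\tau^{2s}$ and $\tau^{2s}\le\rho$. Combining (A.9)–(A.11), and using $2\zeta_k^2\le4\sigma_k^2+4\gamma_k^2$, we obtain
$$
|\hat\theta_k-\theta|\le4\sigma_k^2+4\gamma_k^2+C\big\{\rho+\tau^s(\Lambda_f+\Lambda_{f'})\big\}\qquad\text{for all }k\le k_0 .
$$
The sequence $\gamma_k$ is increasing, so Lemma 3 applies with $\omega_k=4\sigma_k^2$. Use it at $k=\lceil c_0n\tau^{1-2s}\rceil$, where $\sigma_k^2+\gamma_k^2\le C(\tau^{2s}+H^2)\le C\rho$. This gives
$$
|\hat\theta(f,f')-\theta|\le C\big\{\rho+\tau^s(\Lambda_f+\Lambda_{f'})\big\}. \tag{A.12}
$$

*Step 4: selection of the rule.* Let $\mathcal R=C(\tau^\kappa+H)$, with the logarithmic factor on $\tau^\kappa$ if $a=\nu$. By (A.12) and Lemma 4, for all $f,f'\in\mathcal F$,
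$$
|\hat\theta(f,f')-\mathcal E(f)+\mathcal E(f')|\le\tfrac15\big(\mathcal E(f)+\mathcal E(f')\big)+\mathcal R .
$$
Let $f_0$ minimize $\mathcal E$ over $\mathcal F$. By (3.6),
$$
\tfrac45\mathcal E(\hat f_q)-\tfrac65\mathcal E(f_0)-\mathcal R\le\hat\theta(\hat f_q,f_0)\le\max_{f'}\hat\theta(f_0,f')\le\tfrac25\mathcal E(f_0)+\mathcal R .
$$
Hence $\mathcal E(\hat f_q)\le2\mathcal E(f_0)+\frac52\mathcal R$, as claimed. □

**Proof of Theorem 2.** *Step 1: the construction.* Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)^p$, with $0\le\varphi\le\varphi(0)=1$. For small $h\le1$, choose $M\ge ch^{-p}$ disjoint cubes of side $h$ in $\mathcal Q$, with centers $q_1,\dots,q_M$. For $\vartheta\in\{-1,1\}^M$, put
$$
m_\vartheta(q)=\sum_j\vartheta_j\varphi\big((q-q_j)/h\big).
$$
Take parameters satisfying
$$
0<\epsilon\le\tfrac12,\qquad0<\pi\le\tfrac12\epsilon^{\alpha-a},\qquad\pi\epsilon=c_1h^\beta,\qquad G=\lceil\epsilon^{-a}\rceil, \tag{A.13}
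$$
where $c_1$ is a small constant. Given $q$, draw independently $U$ uniform on $\{1,\dots,G\}$, $V$ Bernoulli with mean $\pi$, and $W\in\{-1,1\}$ with mean $\epsilon m_\vartheta(q)$. Set
$$
D=\Big(\frac UG,\frac V{2G},0,\dots,0\Big),\qquad Y=4U+VW .
$$

Then $P_q=P^0+\pi\epsilon\,m_\vartheta(q)\,\Xi$, where $P^0$ and $\Xi$ do not depend on $q$ and $\|\Xi\|=1$. With $x=\|u\|/h$, the increment of $m_\vartheta$ over a step $u$ is at most $C\min(1,x)$, and its first-order Taylor remainder is at most $C\min(x,x^2)$. For small $c_1$, Assumption B thus holds everywhere. We take $\dot P_j=0$ if $\beta\le1$, and $\dot P_j=\pi\epsilon\,\partial_jm_\vartheta(q)\,\Xi$ if $\beta>1$.

Pairs with $U\ne U'$ have $|\mu_q|=1$ and are ordered correctly by both $f_\pm$. Pairs with $U=U'$, $V=1$ and $V'=0$ have $\mu_q=\epsilon m_\vartheta(q)$. Identical documents have $\mu_q=0$. So one of $f_\pm$ is ideal at every $q$, and the family belongs to $\mathcal P$.

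At a center $q_j$, the only pairs of distinct documents with $|\mu_{q_j}|<1$ are those with $U=U'$ and $V\ne V'$, and they have $|\mu_{q_j}|=\epsilon$. Their probability is $2\pi(1-\pi)/G\le\epsilon^\alpha$. Given either document, their probability is at most $1/G\le\epsilon^a$. Hence $q_j\in\mathcal Q_C$.

Changing $\vartheta_j$ reverses the sign of $\mu_{q_j}$ on these pairs. By Lemma 1, the excess errors of any rule at $q_j$ under $\vartheta_j=\pm1$ satisfy
$$
\mathcal E^+_{q_j}(f)+\mathcal E^-_{q_j}(f)\ge\frac{2\pi(1-\pi)\epsilon}{G}\ge2\Delta,\qquad\Delta=\frac{\pi\epsilon^{1+a}}4. \tag{A.14}
$$

*Step 2: the terms involving $N$.* Let $\mathbb P_0$ be the law of the data when all $\vartheta_i=1$, and let $\mathbb P_j$ be the law when only $\vartheta_j=-1$. Let $E_j$ be the event that $\max_i\mathcal E_{q_i}(\hat f_{q_i})<\Delta$, with errors computed in the $j$th model. By (A.14), $E_1,\dots,E_M$ are disjoint. Fano's inequality [19] gives
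$$
\min_j\mathbb P_j(E_j)\le\frac{\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)+\log2}{\log M}. \tag{A.15}
$$

The divergence between random signs with means $-x$ and $x$ is $x\log\frac{1+x}{1-x}\le4x^2$ for $0\le x\le\frac12$. The queries and documents have the same law in all models, and $W$ is observed only when $V=1$. Since $1+p/\beta=1/\nu$,
$$
\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le4\|\phi_Q\|_\infty\,nh^pN\pi\epsilon^2\le CnN(\pi\epsilon)^{1/\nu}\epsilon. \tag{A.16}
$$

A within-query estimator sees less. Its data are determined by the queries, the documents, and the signs $W$ of those documents that have $V=1$ and share their value of $U$ with another document of the same query. The expected number of such documents per query is at most $N^2\pi/G\le N^2\pi\epsilon^a$. For the laws of these reduced data,
$$
\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le CnN^2(\pi\epsilon)^{1/\nu}\epsilon^{1+a}. \tag{A.17}
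$$

Let $t=c_2\log n/(nN)$ with $c_2\le1$. Choose $\epsilon$ and $\pi$ as follows, and define $h$ by (A.13).

| Case | $\epsilon$ | $\pi$ | Order of $\Delta$ |
|---|---|---|---|
| (i), $a<\nu$ | $t^{\kappa/(1+\alpha)}$ | $\epsilon^{\alpha-a}/2$ | $t^\kappa$ |
| (i), $a\ge\nu$ | $1/2$ | $t^\nu$ | $t^\kappa$ |
| (ii) | $(t/N)^{\kappa'/(1+\alpha)}$ | $\epsilon^{\alpha-a}/2$ | $(t/N)^{\kappa'}$ |

In each case, (A.13) holds for large $n$, uniformly in $N$. The relevant bound, (A.16) or (A.17), is at most $Cc_2\log n$. Also $h$ is at most a constant times a fixed positive power of $\log n/n$, so $\log M\ge c_3\log n$ with $c_3>0$ independent of $c_2$. For small $c_2$ and large $n$, (A.15) is at most $1/2$. This proves (ii), and it proves (i) for the first term of (4.3).

*Step 3: the term free of $N$.* Take $\epsilon=\frac12$, $h^p=\log n/(4\|\phi_Q\|_\infty n)$ and $\pi=2c_1h^\beta$. Then $\Delta$ is of order $(\log n/n)^{\beta/p}$. Each cube has probability at most $\log n/(4n)$, so it contains no training query with probability at least $n^{-1/2}$.

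Let $X$ count the empty cubes. For large $n$, $\mathbb EX\ge Mn^{-1/2}\ge2$. Their indicators have nonpositive covariances, because $(1-x-y)^n\le(1-x)^n(1-y)^n$ for disjoint cubes of probabilities $x$ and $y$. Chebyshev's inequality gives $\mathbb P(X=0)\le1/\mathbb EX\le1/2$.

Draw $\vartheta$ uniformly. Given the data, the sign of the first empty cube is still uniform. By (A.14), the error at its center is at least $\Delta$ with conditional probability at least $1/2$. So some $\vartheta$ gives an error of at least $\Delta$ with probability at least $1/4$. The larger term of (4.3) is at least half the sum, and (i) follows. □

**Proof of Theorem 3.** Let $[f]$ denote $f$ clipped to $[-1,1]$. Clipping does not increase the hinge loss, and $l_q([f])=1-\mathbb E\mu_q[f]$. Hence $l_q(f_q^*)=1-\mathbb E|\mu_q|$. Lemma 1 then gives the usual comparison inequality [20],
$$
\mathcal E_q(f)\le l_q([f])-l_q(f_q^*). \tag{A.18}
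$$
Use Lemma 2 with $\delta=1/n$, and condition on its event. For large $n$ we have $k\le k_0$ and $\gamma_k\le Cr$. Write $w=w^{1,k}$. Let $\hat l$ be the empirical loss in (3.2), and let $\bar l$ be its conditional expectation.

*Step 1: bias.* Put $\xi=\bar P_{1,k}-P_q$. Then
$$
\sum_iw_iP_{Q_i}^{\otimes2}-P_q^{\otimes2}=\xi\otimes P_q+P_q\otimes\xi+\sum_iw_i(P_{Q_i}-P_q)^{\otimes2}.
$$
Assumption B and the bound $\|P_{Q_i}-P_q\|\le2$ imply $\|P_{Q_i}-P_q\|^2\le C\|Q_i-q\|^\beta$. By Lemma 2, the displayed measure has norm at most $Cr$. Thus $|\bar l(f)-l_q(f)|\le Cr(1+\|f\|_\infty)$.

*Step 2: deviation.* For $x\in\{1,\dots,n\}$, let $\Omega_x$ be the supremum of $|\hat l-\bar l|$ over all $f$ and $[f]$ with $\|f\|_{\mathcal H_K}\le x$. Each within-query U-statistic is an average, over permutations, of means over $\lfloor N/2\rfloor$ disjoint pairs. The loss minus one, with or without clipping, is $1$-Lipschitz in the value of $f$ and vanishes at zero. Jensen's inequality, symmetrization, contraction and the reproducing property therefore give
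$$
\mathbb E\Omega_x\le Cx\Big(\sum_iw_i^2/\lfloor N/2\rfloor\Big)^{1/2}\le Cx(kN)^{-1/2}.
$$
Changing one $Z_{ij}$ changes $\Omega_x$ by at most $4xw_i/N$. Apply McDiarmid's inequality, with a union bound over $x$ and the at most $n^{2p+1}$ lattice points. With probability at least $1-1/(2n)$, all of them satisfy
$$
\Omega_x\le Cx\{\log n/(kN)\}^{1/2}\le Cxr .
$$
Together with Step 1, this bounds $|\hat l-l_q|$ by $Cr(1+\|f\|_{\mathcal H_K})$ at both $f$ and $[f]$, whenever $\|f\|_{\mathcal H_K}\le n$.

*Step 3: conclusion.* Comparison with $f=0$ in (3.2) gives $y:=\|\check f_q\|_{\mathcal H_K}\le\lambda^{-1/2}\le n$. Comparison with $f_q^*$ gives $\hat l([\check f_q])+\lambda y^2\le\hat l(f_q^*)+\lambda R^2$. For $n\ge R$, it follows that
$$
l_q([\check f_q])-l_q(f_q^*)\le Cr(2+R+y)+rR^2-ry^2\le C'r .
$$
The upper bound now follows from (A.18).

For the last claim, take $a=\alpha=0$ in the proof of Theorem 2. Then $G=1$, so there are only two documents, and they do not depend on $n$ or $N$. The Gaussian Gram matrix of their four ordered pairs is invertible. The values of $f_+^\circ$ and of $f_-^\circ$ on these pairs therefore extend to two fixed elements of $\mathcal H_K$. At every $q$, one of them has hinge risk $1-\mathbb E|\mu_q|$. Assumption D thus holds once $R$ exceeds both norms. □
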